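# A Short Proof of the Stationary-Plateau Classification for Two-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting a hidden neuron at a local minimum of a two-layer network produces an affine plateau of stationary points in a wider network. Ding, Li and Sun determined which of these points are local minima and which are saddles when the neuron's "inner Hessian" is definite or indefinite. We derive their theorem from one exact identity, obtained from a difference of two squares and Taylor's formula. The identity treats the original neuron as an extra copy with coefficient $-1$. The positive definite and negative definite cases then have the same proof, and a single perturbation produces the saddles. No remainder estimates are needed. As in the original theorem, the activation is only $C^2$, the number of copies and their coefficients are arbitrary, and the local minimum may be degenerate.

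## 1 Introduction

Making a neural network wider enlarges the set of functions it can represent, and it also changes the geometry of its training loss. A basic question is whether a local minimum of a narrow network remains one after neurons are added.

Neuron splitting, introduced by Fukumizu and Amari [2], makes this question precise. A *parent* neuron is replaced by several *daughter* neurons, which inherit its input weights and share its output weight. The possible sharings turn a stationary point into an affine *stationary plateau*.

The main theorem of Ding, Li and Sun [1, Theorem 1] classifies the plateau of a local minimum by a matrix attached to the parent, its *inner Hessian*. If this matrix is positive definite, the local minima are the points where all shares are positive. If it is negative definite, they are the points where one share is positive and the rest are negative. If it is indefinite, there are none. The second-derivative test cannot prove these statements, because the Hessian of the loss is singular along the plateau and may already be singular in the narrow network.

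**Our contributions: one identity for the whole classification.** We reprove this theorem from calculus alone. Like [1], we compare a perturbed wide network with the narrow network obtained by merging its daughters. The proof becomes simpler in three ways.

- *There are no error estimates.* In [1] the comparison leaves a cross term, which is bounded through an integral remainder and then absorbed by a strong-convexity inequality. We use the average of the two networks' residuals, and no cross term arises.
- *One argument gives all the local minima.* In [1] the negative definite case needs a second set of estimates for two daughters, followed by a passage through an intermediate network. Here it needs only a different center for the Taylor expansion.
- *The same identity gives the saddles.* One perturbation replaces the two separate constructions and expansions of [1].

Technically, the four-step calculation in (3)–(6) below replaces the estimates in Lemmas 2–4 of [1]. We also include the other three theorems of [1], which take a few lines each, and we repair the step that excludes local maxima.

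## 2 Related Works

**Neuron splitting and stationary plateaus.** The classification for two daughters, and the matrix that governs it, go back to Fukumizu and Amari [2]. Petzka and Sminchisescu [3] studied its extension to deep networks through the Hessian at a nondegenerate minimum. Fukumizu et al. [4] computed the Hessian for any number of daughters with nonzero coefficients. Recently, Zimmermann et al. [5, Theorem 31] used positive splittings under a positive-curvature condition to preserve local minima of a planar ReLU population loss.

The closest work is [1], which contains the only earlier proof we know of the full statement. We take from it the merging map and the treatment of zero coefficients by a small move along the plateau.

**Splitting expansions.** Liu, Wu and Wang [6] call the inner Hessian the *splitting matrix*. They expand the loss after splitting into the loss at the average weight, a quadratic form, and an $O(\epsilon^3)$ error. Wu et al. [7] allow signed coefficients and find descent directions along eigenvectors, as [1] does and as we do. That error term prevents the expansion from certifying a local minimum, since the quadratic form vanishes in some directions. Our Lemma 2 is an exact version of the expansion, with a free choice of center.

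**Jensen's inequality with signed weights.** Jensen's inequality reverses when one weight is positive and all others are negative; see the survey [8]. The classical proof exchanges the roles of the mean and the positively weighted point. This exchange also appears, for two daughters, in [1, Lemma 3]. Giving the parent the coefficient $-1$ is a symmetric form of the same device.

## 3 Preliminaries

### 3.1 Network Settings

Fix inputs $\mathbf x^{(1)},\dots,\mathbf x^{(n)}\in\mathbb R^d$, labels $\mathbf y\in\mathbb R^n$, and an activation $\sigma\in C^2(\mathbb R)$. A neuron with input weight $\mathbf w\in\mathbb R^d$ has the output vector
$$
\mathbf z(\mathbf w)=\big(\sigma(\mathbf w^\top\mathbf x^{(k)})\big)_{k=1}^n\in\mathbb R^n .
$$
A network with weights $\theta=(v_i,\mathbf w_i)_{i=1}^m$ has prediction and loss
$$
\hat{\mathbf y}=\sum_{i=1}^m v_i\,\mathbf z(\mathbf w_i),\qquad L(\theta)=\tfrac12\|\hat{\mathbf y}-\mathbf y\|^2 .
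$$
Local extrema need not be strict. A *saddle point* is a stationary point that is neither a local minimum nor a local maximum.

### 3.2 Neuron Splitting

We compare this wide network with a narrow one of width $r$, where $1\le r<m$. Quantities of the narrow network are underlined. Its neuron $r$ is the parent, and the daughters are indexed by $D=\{r,\dots,m\}$. Put
$$
\Lambda=\Big\{\boldsymbol\lambda\in\mathbb R^D:\ \sum_{j\in D}\lambda_j=1\Big\}.
$$

**Definition 1 (Neuron splitting).** For $\boldsymbol\lambda\in\Lambda$, the point $\theta=\mathtt{split}(\underline\theta,\boldsymbol\lambda)$ has the same first $r-1$ neurons as $\underline\theta$, and has $(v_j,\mathbf w_j)=(\lambda_j\underline v_r,\underline{\mathbf w}_r)$ for $j\in D$.

The following facts are standard [1, 2]. Appendix A.1 gives the proof.

**Proposition 1.** *Let $\theta=\mathtt{split}(\underline\theta,\boldsymbol\lambda)$. Then:*

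1. *$\hat{\mathbf y}=\underline{\hat{\mathbf y}}$ and $L(\theta)=\underline L(\underline\theta)$.*
2. *If $\underline\theta$ is stationary, so is $\theta$.*
3. *If $\theta$ is a local minimum (respectively, maximum), so is $\underline\theta$.*

## 4 Main Results

We first exclude local maxima. Lemma 1 of [1] asserts that $L$ is locally constant at every local maximum, but this can fail. With one neuron, one sample $x=y=1$ and $\sigma(t)=t^2$, the loss $\frac12(1-vw^2)^2$ has a local maximum at $(v,w)=(1,0)$ and is not constant near it. The theorems of [1] are unaffected, because the following weaker statement is enough. It is proved in Appendix A.2.

**Lemma 1.** *Let $\underline\theta$ be a local minimum. If $\mathtt{split}(\underline\theta,\boldsymbol\lambda)$ is a local maximum, then $\mathbf z$ vanishes on a neighborhood of $\underline{\mathbf w}_r$.*

### 4.1 Neuron Splitting at Local Minimum

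The inner Hessian of the parent is the symmetric matrix
$$
H=\underline v_r\sum_{k=1}^n(\underline{\hat y}_k-y_k)\,\sigma''(\underline{\mathbf w}_r^\top\mathbf x^{(k)})\,\mathbf x^{(k)}\mathbf x^{(k)\top}. \tag{1}
$$
Let $\Lambda_{\rm PD}$ be the set of $\boldsymbol\lambda\in\Lambda$ whose entries are all positive. Let $\Lambda_{\rm ND}$ be the set of those with one positive entry and all other entries negative. These sets are disjoint, since $|D|\ge2$.

**Theorem 1** ([1, Theorem 1]). *Let $\underline\theta$ be a local minimum of $\underline L$, let $\boldsymbol\lambda\in\Lambda$, and let $\theta=\mathtt{split}(\underline\theta,\boldsymbol\lambda)$.*

1. *For positive definite $H$, the point $\theta$ is a local minimum if $\boldsymbol\lambda\in\Lambda_{\rm PD}$, and a saddle otherwise.*
2. *For negative definite $H$, the point $\theta$ is a local minimum if $\boldsymbol\lambda\in\Lambda_{\rm ND}$, and a saddle otherwise.*
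3. *For indefinite $H$, the point $\theta$ is always a saddle.*

The statement in [1] also assumes $\underline L(\underline\theta)\ne0$, which is automatic when $H\neq0$. Two companion results cover weaker assumptions on the parent. In both, $\underline\theta$ and $\theta$ are as in Theorem 1.

**Theorem 2** ([1, Theorem 2]). *If $H\ne0$ and $\boldsymbol\lambda\notin\Lambda_{\rm PD}\cup\Lambda_{\rm ND}$, then $\theta$ is a saddle.*

**Definition 2.** The parent is *locally effective* if $\langle\underline{\hat{\mathbf y}}-\mathbf y,\mathbf z(\mathbf w)\rangle\ne0$ at points $\mathbf w$ arbitrarily close to $\underline{\mathbf w}_r$. It is *locally constant* if $\mathbf z$ is constant near $\underline{\mathbf w}_r$.

**Theorem 3** ([1, Theorem 3]). *For a locally effective parent, some $\boldsymbol\lambda\in\Lambda$ makes $\theta$ a saddle. For a locally constant parent, every $\boldsymbol\lambda\in\Lambda$ makes $\theta$ a local minimum.*

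### 4.2 Neuron Splitting at Saddle Point

**Theorem 4** ([1, Theorem 4]). *If $\underline\theta$ is a saddle, then so is $\mathtt{split}(\underline\theta,\boldsymbol\lambda)$ for every $\boldsymbol\lambda\in\Lambda$.*

## 5 Proof Idea: The Parent as an Extra Daughter

### 5.1 Weight Perturbation

Let $\theta=\mathtt{split}(\underline\theta,\boldsymbol\lambda)$ and assume $H\ne0$, so that $\underline v_r\ne0$. Primes on weights and predictions denote perturbed quantities. Given $\theta'$ near $\theta$, define the *merged* point $\underline\theta'$ by keeping the first $r-1$ neurons of $\theta'$ and setting
$$
\underline v_r'=\sum_{j\in D}v_j',\qquad \lambda_j'=\frac{v_j'}{\underline v_r'}\quad(j\in D),\qquad \underline{\mathbf w}_r'=\sum_{j\in D}\lambda_j'\mathbf w_j'. \tag{2}
$$
As $\theta'\to\theta$, we have $\underline\theta'\to\underline\theta$ and $\boldsymbol\lambda'\to\boldsymbol\lambda$.

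Now list the merged parent alongside the daughters, under a new index $*$:
$$
D^*=D\cup\{*\},\qquad \lambda_*=\lambda_*'=-1,\qquad \mathbf w_*'=\underline{\mathbf w}_r'.
$$
In this notation, (2) gives
$$
\sum_{j\in D^*}\lambda_j'=0,\qquad \sum_{j\in D^*}\lambda_j'\mathbf w_j'=\mathbf 0,\qquad \hat{\mathbf y}'-\underline{\hat{\mathbf y}}'=\underline v_r'\sum_{j\in D^*}\lambda_j'\,\mathbf z(\mathbf w_j'). \tag{3}
$$

For each fixed $\theta'$, introduce the average residual and a scalar $C^2$ function of $\mathbf w$:
$$
\boldsymbol\rho=\tfrac12(\hat{\mathbf y}'+\underline{\hat{\mathbf y}}')-\mathbf y,\qquad g(\mathbf w)=\underline v_r'\,\langle\boldsymbol\rho,\mathbf z(\mathbf w)\rangle .
$$
Factoring a difference of squares and using (3), we obtain
$$
L(\theta')-\underline L(\underline\theta')=\langle\boldsymbol\rho,\hat{\mathbf y}'-\underline{\hat{\mathbf y}}'\rangle=\sum_{j\in D^*}\lambda_j'\,g(\mathbf w_j'). \tag{4}
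$$

### 5.2 Proving local minima: choosing the center

By (3), the sum in (4) does not change when an affine function is subtracted from $g$. We may therefore subtract the tangent plane at any one of the points $\mathbf w_p'$. This removes term $p$ and turns every other term into a quadratic form whose matrix is close to $\frac12\lambda_jH$. On both $\Lambda_{\rm PD}$ and $\Lambda_{\rm ND}$, exactly one coefficient in $(\lambda_j)_{j\in D^*}$ differs in sign from the rest. We choose its index as $p$.

### 5.3 Proving saddles: moving two points

If two of the matrices $\lambda_jH$ are negative in a common direction, we displace the two corresponding points in that direction, relative to all the others. Only their two terms remain, and both are negative.

## 6 Proof of Theorems

### 6.1 Proof of Theorem 1

In all three cases $H\ne0$, so Section 5.1 applies.

**Lemma 2.** *Fix $p\in D^*$. For $\theta'$ near $\theta$ there are symmetric matrices $H_j=H_j(\theta')$, tending to $H$ as $\theta'\to\theta$, such that*
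$$
L(\theta')-\underline L(\underline\theta')=\frac12\sum_{j\in D^*\setminus\{p\}}\lambda_j'\,(\mathbf w_j'-\mathbf w_p')^\top H_j\,(\mathbf w_j'-\mathbf w_p'). \tag{5}
$$

*Proof.* Taylor's formula in Lagrange form gives
$$
g(\mathbf w_j')=g(\mathbf w_p')+\nabla g(\mathbf w_p')^\top(\mathbf w_j'-\mathbf w_p')+\tfrac12(\mathbf w_j'-\mathbf w_p')^\top H_j(\mathbf w_j'-\mathbf w_p'), \tag{6}
$$
where, for some $\boldsymbol\xi_j$ on the segment from $\mathbf w_p'$ to $\mathbf w_j'$,
$$
H_j=\nabla^2g(\boldsymbol\xi_j)=\underline v_r'\sum_{k=1}^n\rho_k\,\sigma''(\boldsymbol\xi_j^\top\mathbf x^{(k)})\,\mathbf x^{(k)}\mathbf x^{(k)\top}.
$$
Substitute (6) into (4). The constant and linear terms cancel by (3), leaving (5). As $\theta'\to\theta$, we have $\underline v_r'\to\underline v_r$, $\boldsymbol\rho\to\underline{\hat{\mathbf y}}-\mathbf y$ and $\boldsymbol\xi_j\to\underline{\mathbf w}_r$. Comparison with (1) shows that $H_j\to H$. ∎

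#### 6.1.1 Part I: Proving Local Minima

If $H$ is positive definite and $\boldsymbol\lambda\in\Lambda_{\rm PD}$, take $p=*$. If $H$ is negative definite and $\boldsymbol\lambda\in\Lambda_{\rm ND}$, take $p$ to be the daughter with positive coefficient.

In both cases $\lambda_jH$ is positive definite for every $j\in D^*\setminus\{p\}$. Hence so is $\lambda_j'H_j$ when $\theta'$ is near $\theta$. By (5) and the local minimality of $\underline\theta$, all $\theta'$ sufficiently near $\theta$ satisfy
$$
L(\theta')\ge\underline L(\underline\theta')\ge\underline L(\underline\theta)=L(\theta).
$$

#### 6.1.2 Part II: Proving Saddles

We show that $\theta$ is a saddle under either of the following conditions:

- **(A)** $H$ has an eigenvalue $h>0$, and $\boldsymbol\lambda\notin\Lambda_{\rm PD}$.
- **(B)** $H$ has an eigenvalue $h<0$, and $\boldsymbol\lambda\notin\Lambda_{\rm ND}$.

This covers the rest of items 1 and 2. It also covers item 3, because $\Lambda_{\rm PD}$ and $\Lambda_{\rm ND}$ are disjoint.

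The point $\theta$ is stationary by Proposition 1. It is not a local maximum by Lemma 1, since $\mathbf z\equiv\mathbf 0$ near $\underline{\mathbf w}_r$ would force $H=0$. It remains to find points of smaller loss arbitrarily near $\theta$.

Let $\mathbf u$ be a unit eigenvector for $h$. There are distinct indices $a\in D^*$ and $b\in D$ with
$$
\lambda_ah<0,\qquad\lambda_bh\le0 .
$$
Under (A), take $a=*$ and a daughter with $\lambda_b\le0$. Under (B), take a daughter with $\lambda_a>0$, which exists since $\boldsymbol\lambda\in\Lambda$, and another with $\lambda_b\ge0$, which exists since $\boldsymbol\lambda\notin\Lambda_{\rm ND}$.

*Suppose $\lambda_b\neq0$.* Put $c_a=\lambda_b$, $c_b=-\lambda_a$, and $c_j=0$ for the other $j\in D^*$. Obtain $\theta'$ from $\theta$ by changing only the daughters' input weights:
$$
\mathbf w_j'=\underline{\mathbf w}_r+t\,(c_j-c_*)\,\mathbf u\qquad(j\in D). \tag{7}
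$$
Then $\boldsymbol\lambda'=\boldsymbol\lambda$. Since $\sum_{j\in D}\lambda_j(c_j-c_*)=\sum_{j\in D^*}\lambda_jc_j=0$, merging returns $\underline\theta'=\underline\theta$, so (7) also holds for $j=*$.

As $|D^*|\ge3$, we can choose $p\notin\{a,b\}$. Then $\mathbf w_j'-\mathbf w_p'=tc_j\mathbf u$ for all $j\in D^*$, and (5) becomes
$$
L(\theta')-L(\theta)=\frac{t^2}{2}\Big(\lambda_b^2\cdot\lambda_a\mathbf u^\top H_a\mathbf u+\lambda_a^2\cdot\lambda_b\mathbf u^\top H_b\mathbf u\Big).
$$
Both terms are negative for small $t\ne0$, because $\mathbf u^\top H_a\mathbf u$ and $\mathbf u^\top H_b\mathbf u$ tend to $h$.

*Suppose $\lambda_b=0$.* Subtract $\varepsilon h$ from $\lambda_b$ and add it to the coefficient of another daughter. For small $\varepsilon>0$, both $\lambda_ah$ and $\lambda_bh$ are now negative. By the previous case, the new plateau point is a limit of points of smaller loss. It has loss $L(\theta)$ and tends to $\theta$ as $\varepsilon\to0$, so $\theta$ is also such a limit. This proves Theorem 1. ∎

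**Remark.** The same proof works for $L=\ell(\hat{\mathbf y})$ with any strictly convex $C^1$ function $\ell$, once the residual in (1) is replaced by $\nabla\ell(\underline{\hat{\mathbf y}})$. The mean value theorem gives (4), with $\boldsymbol\rho$ equal to $\nabla\ell$ at a point between $\hat{\mathbf y}'$ and $\underline{\hat{\mathbf y}}'$. Lemma 1 still holds, because $\ell$ is not constant on any nontrivial segment.

### 6.2 Proof of Theorem 2

A nonzero symmetric matrix has a nonzero eigenvalue. Thus (A) or (B) of Section 6.1.2 holds. ∎

### 6.3 Proof of Theorem 3

This proof and the next condense the arguments of [1].

Let the parent be locally effective, and choose $\boldsymbol\lambda$ with $\lambda_r=0$. Moving $\mathbf w_r$ alone does not change the prediction. An arbitrarily small such move makes $\partial L/\partial v_r=\langle\hat{\mathbf y}-\mathbf y,\mathbf z(\mathbf w_r)\rangle$ nonzero, after which an arbitrarily small change of $v_r$ lowers the loss. So $\theta$ is not a local minimum. Local effectiveness also prevents $\mathbf z$ from vanishing identically near $\underline{\mathbf w}_r$. By Proposition 1 and Lemma 1, $\theta$ is a saddle.

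Let the parent be locally constant. For $\theta'$ near $\theta$, replacing all daughters by the single neuron $(\sum_{j\in D}v_j',\underline{\mathbf w}_r)$ preserves the prediction and gives a point near $\underline\theta$. Hence $L(\theta')\ge\underline L(\underline\theta)=L(\theta)$. ∎

### 6.4 Proof of Theorem 4

The split point is stationary by item 2 of Proposition 1. By item 3, it is neither a local minimum nor a local maximum. ∎

## Appendix A: Proof of Lemmas and Propositions

### A.1 Proof of Proposition 1

The daughters contribute $\sum_{j\in D}\lambda_j\underline v_r\mathbf z(\underline{\mathbf w}_r)=\underline v_r\mathbf z(\underline{\mathbf w}_r)$ to the prediction. This gives item 1.

For item 2, use
$$
\frac{\partial L}{\partial v_i}=\langle\hat{\mathbf y}-\mathbf y,\mathbf z(\mathbf w_i)\rangle,\qquad \nabla_{\mathbf w_i}L=v_i\sum_{k=1}^n(\hat y_k-y_k)\nabla z_k(\mathbf w_i).
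$$
For $i<r$ these agree with the derivatives of $\underline L$. For a daughter $j$ they equal $\partial\underline L/\partial\underline v_r$ and $\lambda_j\nabla_{\underline{\mathbf w}_r}\underline L$, respectively.

Item 3 holds because $\underline L=L\circ\mathtt{split}(\cdot,\boldsymbol\lambda)$ and $\mathtt{split}(\cdot,\boldsymbol\lambda)$ is continuous. ∎

### A.2 Proof of Lemma 1

By Proposition 1, the local minimum $\underline\theta$ is also a local maximum, so $\underline L$ is constant on a neighborhood of $\underline\theta$. At any point $\underline\theta'$, the second derivative of $\underline L$ in the parent's output weight is $\|\mathbf z(\underline{\mathbf w}_r')\|^2$. This must vanish throughout that neighborhood. ∎
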